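# Entanglement improves load-balanced routing at every nontrivial splitting probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two routers that cannot communicate can still coordinate by measuring an entangled state. Ferreira da Silva and Wehner studied this in a two-server system with paired Poisson arrivals, exponential service times, load-balanced routing, and a baseline task whose output is strictly convex in uninterrupted working time. They showed that an advantage in a certain non-local game lowers the waiting time at equal baseline throughput. They then certified such an advantage by computer, at utilization $0.8$ and splitting probabilities in $[0.075,0.325]$. We give a short proof, in the same model, that needs no computation. It covers every stable utilization and every splitting probability in $(0,1)$. An optimal classical strategy can be built from thresholds, and a small rotation of the measurements on a Bell pair improves any nonconstant threshold. Neither the classical nor the quantum optimum has to be evaluated. A separate calculation, at utilization $0.8$ and splitting probability $0.2$, gives a saving of more than $0.074$ mean service times, where the reported figure was about $0.073$.

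## I. Introduction

A distributed scheduler often has to act before it can hear from its peers. Its decisions then depend only on local data and on resources shared in advance. Entanglement is such a resource, and it produces correlations that shared randomness cannot [2].

Ferreira da Silva and Wehner [1] made this precise for two routers feeding two servers. Sending two simultaneous customers to different servers shortens their wait, but interrupts the background work of both servers. The main result of [1] is that entanglement improves this trade-off among load-balanced strategies, which treat the two servers symmetrically.

That result has two parts. Theorem 2 of [1] gives the improvement on the set $\mathcal P$ of splitting probabilities at which a non-local game has a quantum advantage. Theorem 4 of [1] states that $\mathcal P\supseteq[0.075,0.325]$ at utilization $0.8$. The second part carries the difficulty. Its classical bound needs a grid search, Lipschitz and boundary estimates, and a computed concave envelope. Its quantum bound needs quadrature and numerical optimization.

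Here we prove both parts by improving an optimal classical strategy directly, without finding it. The improvement loses $O(\varepsilon^2)$ and gains a multiple of $\varepsilon^2$ that diverges as $\varepsilon\to0$. No constant needs to be known, and so we obtain $\mathcal P=(0,1)$ at every stable utilization.

## II. Related Work

The model, its reduction to a game, and the optimality of classical thresholds are due to [1]. We reprove what we need of these, handling thresholds with the exchange argument of Neyman and Pearson [3]. Gardiner et al. [4] later confirmed the advantage numerically by reinforcement learning. We know of no earlier proof that avoids a computer.

The routing game is an XOR game, and describing quantum strategies for such games by unit vectors goes back to Tsirelson [5]. Particular XOR games with continuous inputs were treated in [6, 7].

The idea closest to our main step is the criterion of Ramanathan, Kay, Murta and Horodecki [8] for a finite XOR game to have no quantum advantage. It involves the reciprocals of the margins by which the players prefer their optimal classical answers. Near a threshold the margin vanishes linearly, so its reciprocal is not integrable. Our construction exploits this divergence while holding the splitting probability fixed, though it does not invoke the criterion. Instability caused by many nearly indifferent variables is also familiar from spin glasses [9].

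## III. System Description

We use the model of [1]. Customers arrive in pairs at the times of a Poisson process of rate $\lambda$. Router A sees the service time $X$ of one customer, and router B sees the service time $Y$ of the other. These are independent and exponential with rate $\mu>\lambda$. We choose the time unit so that $\mu=1$.

The routers output server labels $o_A,o_B\in\{\pm1\}$. The pair is *split* if the labels differ and *bunched* otherwise, and $p$ denotes the probability of splitting. Each server works first-come, first-served, with a bunched pair in uniformly random order. The stationary mean waiting time is $W_q$.

A server without customers runs a baseline task, which yields $T(t)$ in an uninterrupted period of length $t$. The function $T$ is increasing, with $T(0)=0$. The long-run yield per server and unit time is the throughput $\mathcal T$, taken to be finite.

A *rule* is a measurable map $[0,\infty)\to\{\pm1\}$. A *classical strategy* uses shared randomness to select rules $a,b$ and outputs $a(X),b(Y)$. A *quantum strategy* may also use local measurements on a shared state. Fresh resources are used for each pair.

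As in [1, Appendix B], all strategies are *load balanced*: both outputs are finally multiplied by a shared fair sign. This leaves $o_Ao_B$ unchanged, so we omit the sign from the notation. Section VII explains why the convention matters.

## IV. The Coordination Challenge

Put
$$
c=\frac{\lambda}{2(1-\lambda)},\qquad w=cXY+\frac{X+Y}{4},\qquad A=-\mathbb E[o_Ao_B\,w].
$$
The quantity $A$ is the game payoff of [1]. Let $A^*(p)$ be the best payoff at splitting probability $p$ for routers that both see $(X,Y)$. Let $\Delta W_q$ be the waiting time in excess of theirs.

**Lemma 1 (From queues to payoffs).** *Every load-balanced strategy, even one that sees both service times, satisfies*
$$
W_q=2c+\mathbb E[w\,\mathbf 1_{\rm bunched}]=2c+\tfrac12\bigl(\mathbb E[w]-A\bigr). \tag{1}
$$
*Hence $\Delta W_q=(A^*(p)-A)/2$. The throughput is a function $\mathcal T(p)$ of $p$ alone, and it is strictly decreasing if $T$ is strictly convex.*

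Appendix A contains the proof.

A shift of the inputs turns the weight into a product. Set
$$
k=\frac1{4c},\qquad U=X+k,\qquad V=Y+k,\qquad J=\mathbb E[o_Ao_B\,UV].
$$
Then $w=c(UV-k^2)$ and $\mathbb E[o_Ao_B]=1-2p$, so
$$
A=ck^2(1-2p)-cJ. \tag{2}
$$
At fixed $p$, the routers therefore want to minimize the *cost* $J$.

For $\theta\in[0,\infty]$, let $f_\theta(x)$ be $+1$ for $x<\theta$ and $-1$ otherwise. We call $\pm f_\theta$ *threshold rules*. Those with $0<\theta<\infty$ are nonconstant. Integration gives
$$
\mathbb E[f_\theta(X)]=1-2e^{-\theta},\qquad
\mathbb E[Uf_\theta(X)]=(1+k)(1-2e^{-\theta})-2\theta e^{-\theta}, \tag{3}
$$
where $\theta e^{-\theta}=0$ at $\theta=\infty$.

**Lemma 2 (A classical optimum contains a threshold).** *Let $0<p<1$. The least classical cost at splitting probability $p$ is attained by a finite mixture of pairs of threshold rules, in which some pair of positive weight contains a nonconstant rule.*

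Appendix B contains the proof.

## V. Entanglement as a Coordination Resource

Let the routers share the Bell pair $(|00\rangle+|11\rangle)/\sqrt2$ and choose unit vectors $\mathbf a(X),\mathbf b(Y)\in\mathbb R^2$. A router with vector $(u_1,u_2)$ measures $u_1\sigma_z+u_2\sigma_x$. Given the inputs, the product of the outcomes has mean $\mathbf a(X)\cdot\mathbf b(Y)$. Since $X$ and $Y$ are independent,
$$
1-2p=\mathbb E[\mathbf a]\cdot\mathbb E[\mathbf b],\qquad
J=\mathbb E[U\mathbf a]\cdot\mathbb E[V\mathbf b]. \tag{4}
$$
A pair of rules corresponds to $\mathbf a=(a,0)$ and $\mathbf b=(b,0)$. Entanglement supplies the second coordinate, and the next lemma shows that a threshold can always profit from it.

**Lemma 3 (Every threshold can be improved).** *Let $0<\theta<\infty$ and let $b$ be any rule. Some quantum strategy, using shared randomness and one Bell pair, has the same splitting probability as $(f_\theta,b)$ and strictly smaller cost.*

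Router A tilts into the second coordinate in inverse proportion to $|X-\theta|$. The resulting changes in its first coordinate nearly cancel between the two sides of the threshold. Router B tilts one way on short jobs and the other way on long ones. Appendix C gives the estimate.

## VI. Main Results

We first determine the advantage region, and then bound the size of the advantage at the operating point singled out in [1].

Let $A_{\rm qu}(p)$ and $A^*_{\rm cl,SR}(p)$ be the suprema of the quantum and classical payoffs at splitting probability $p$. Let $\Delta W_q^{\rm qu}(p)$ and $\Delta W_q^{\rm cl}(p)$ be the corresponding excess waiting times, and put
$$
\mathcal P=\{p\in[0,1]:A_{\rm qu}(p)>A^*_{\rm cl,SR}(p)\}.
$$

**Theorem 1 (Quantum advantage in load-balanced routing).** *In the model of Section III, let $0<\lambda<\mu$ and let $T$ be strictly convex. Then $\mathcal P=(0,1)$, and for every $p\in\mathcal P$,*
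$$
\Delta W_q^{\rm qu}(p)<\Delta W_q^{\rm cl}(p)
$$
*at the common throughput $\mathcal T(p)$. Moreover, one Bell pair per arrival suffices to achieve throughput $\mathcal T(p)$ with a strictly shorter mean wait than any load-balanced classical strategy of throughput at least $\mathcal T(p)$.*

*Proof.* If $p\in\{0,1\}$, then $o_Ao_B$ is almost surely constant and all strategies have the same payoff.

Let $0<p<1$ and take the optimal mixture of Lemma 2. Exchanging the routers or negating both rules changes neither $p$ nor $J$. We may therefore assume that a pair of positive weight is $(f_\theta,b)$ with $0<\theta<\infty$. Replace this pair by the strategy of Lemma 3. The splitting probability is still $p$, and the cost is now below the classical minimum. Equation (2) gives $p\in\mathcal P$, and Lemma 1 gives the stated inequality at throughput $\mathcal T(p)$.

Finally, a classical strategy of throughput at least $\mathcal T(p)$ has splitting probability at most $p$. Mixing it with "always split" raises that probability to $p$. By (1), this does not increase its waiting time, so the comparison above applies. $\square$

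**Remark (Shared randomness is unnecessary).** Our strategy is a finite mixture of planar strategies $(\mathbf a_i,\mathbf b_i)$ with weights $q_i$. Thus (4) holds for the unit vectors $\mathbf a=\bigoplus_i\sqrt{q_i}\,\mathbf a_i$ and $\mathbf b=\bigoplus_i\sqrt{q_i}\,\mathbf b_i$. Project both orthogonally onto a plane containing $\mathbb E[\mathbf b]$ and $\mathbb E[V\mathbf b]$. This preserves both products in (4). A router realizes a planar vector of length $r\le1$ by measuring along it and privately flipping the outcome with probability $(1-r)/2$. Both outcomes are unbiased for all inputs, so load balance is automatic.

The numerically optimized strategies of [1] save at most about $0.073/\mu$, a value reached near $p=0.2$. A saving of that size can also be proved without a search.

**Theorem 2 (Size of the advantage).** *Let $\mu=1$, $\lambda=0.8$ and $p=0.2$. An explicit load-balanced strategy using one Bell pair has a mean waiting time more than $0.074$ below that of every load-balanced classical strategy with the same $p$.*

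The proof, in Appendix D, evaluates a few closed-form expressions. Theorem 1 does not depend on it.

## VII. Discussion and Outlook

Theorem 1 gives a strict inequality, but the gain from Lemma 3 can be very small. We do not determine the quantum optimum or the value of $p$ at which the true gain is largest.

Load balance is a real restriction, although Proposition 1 of [1] asserts that it loses no generality. Consider the size-interval rule of [11] at $\lambda=0.8$. Define $x_0\approx1.678$ by $(1+x_0)e^{-x_0}=1/2$. Both routers send jobs shorter than $x_0$ to the first server and all others to the second, with no random relabelling.

Put $s=e^{-x_0}\approx0.1867$ and $d=x_0^2s\approx0.526$. The work that a pair brings to either server has mean $1$, and the two second moments are $5/2\mp2d$. The mean workloads are then $5\mp4d$, by the formula recalled in Appendix A. A fraction $s$ of the customers join the second server, and waiting for a partner adds $1/4$ on average. Hence
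$$
W_q=5-4d(1-2s)+\tfrac14\approx3.93,
$$
whereas (1) gives $W_q\ge4$ for every load-balanced strategy.

Our theorems, like Theorems 2 and 4 of [1], are therefore comparisons within the load-balanced class. We leave open the comparison when both quantum and classical routers may treat the servers differently.

## VIII. Conclusion

In the load-balanced routing model of [1] with strictly convex baseline output, entanglement shortens the mean wait at equal throughput for every stable utilization and every $0<p<1$. The reason is that a classical optimum contains a sharp threshold, which a Bell pair can always improve.

## Appendix A: Waiting Time and Throughput

We use the following standard facts [10]. Suppose Poisson arrivals of rate $\lambda$ bring independent copies of an amount of work $Z\ge0$ to a unit-speed server, with $\lambda\mathbb E[Z]<1$. The server is then empty for a fraction $1-\lambda\mathbb E[Z]$ of the time. In steady state, the mean workload found by an arrival is given by the Pollaczek–Khinchine formula
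$$
\frac{\lambda\,\mathbb E[Z^2]}{2(1-\lambda\mathbb E[Z])}.
$$

*Proof of Lemma 1.* Let $\chi=(1+o_Ao_B)/2$ be the indicator of bunching, and let $Z_\pm$ be the work a pair brings to server $\pm1$. Then
$$
Z_++Z_-=X+Y,\qquad Z_+^2+Z_-^2=X^2+Y^2+2\chi XY.
$$
By load balance, $Z_+$ and $Z_-$ have the same law, with mean $1$ and second moment $2+\mathbb E[\chi XY]$. Routing is independent of the current workloads, so a customer finds mean workload $c(2+\mathbb E[\chi XY])$. In a bunched pair one of the two customers also waits for the other, which adds $\mathbb E[\chi(X+Y)]/4$ per customer. The sum is (1).

A given server receives customers from a pair with probability $(1+p)/2$. Its periods without customers thus have the law of $X/\Lambda$, where $\Lambda=\lambda(1+p)/2$. They fill a fraction $1-\lambda$ of the time, so they occur at rate $(1-\lambda)\Lambda$, and
$$
\mathcal T=(1-\lambda)\,\mathbb E[\Lambda\,T(X/\Lambda)].
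$$
If $T$ is strictly convex with $T(0)=0$, then $T(t)/t$ is strictly increasing. The integrand is then strictly decreasing in $\Lambda$, and hence in $p$. $\square$

## Appendix B: Classical Strategies

*Proof of Lemma 2.* Given a rule $a$, choose $\theta\in[0,\infty]$ with $\mathbb E[f_\theta]=\mathbb E[a]$. If $\theta=\infty$, then $a=f_\theta$ almost surely. Otherwise
$$
\mathbb E[Ua]-\mathbb E[Uf_\theta]=\mathbb E\bigl[(X-\theta)\,(a(X)-f_\theta(X))\bigr]\ge0,
$$
because the integrand is nonnegative. Applying this also to $-a$ shows that $\mathbb E[Ua]$ lies between its values for two threshold rules with the same mean as $a$.

Since $J=\mathbb E[Ua]\,\mathbb E[Vb]$, one of these two can replace $a$ without changing $p$ or increasing $J$. The same can then be done for $b$. It therefore suffices to consider mixtures of pairs of threshold rules.

The expressions (3) are continuous on $[0,\infty]$, so the points $(p,J)$ of such pairs form a compact subset of the plane. Mixtures fill out its convex hull, which is compact and consists of finite convex combinations. Hence a finite mixture attains the least cost at the given $p$.

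If this mixture used only constant rules, its cost would be $(1-2p)(1+k)^2$. But for $e^{-\theta}=p$, the pair $(f_\theta,1)$ has splitting probability $p$. By (3), its cost is smaller by $2(1+k)\theta p>0$, a contradiction. $\square$

## Appendix C: Quantum Strategies

*Proof of Lemma 3.* Let $p_0$ and $J_0$ be the splitting probability and cost of $(f_\theta,b)$. Since $|\mathbb E[f_\theta]|<1$, we have $0<p_0<1$.

For small $\eta>0$, put $L=\ln(\theta/\eta)$ and $\varepsilon=\eta\sqrt L$. As $\eta\to0$, we have $L\to\infty$ and $\varepsilon\to0$. Implied constants below do not depend on $\eta$. Define
$$
g(x)=\begin{cases}\eta/|x-\theta| & \text{if }\eta\le|x-\theta|\le\theta,\\ 0&\text{otherwise,}\end{cases}
$$
and let the routers use the unit vectors
$$
\mathbf a=\bigl(\sqrt{1-g^2}\,f_\theta,\ g\bigr),\qquad
\mathbf b=\bigl(\sqrt{1-\varepsilon^2}\,b,\ \varepsilon f_{\ln2}\bigr).
$$

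**Step 1: The first coordinates change little.** Let $\phi(x)$ be either $e^{-x}$ or $(x+k)e^{-x}$. Both are Lipschitz on $[0,2\theta]$. Pair the points $\theta\pm t$, where $f_\theta$ has opposite signs, and use $0\le1-\sqrt{1-g^2}\le g^2$:
$$
\left|\int_0^\infty\bigl(1-\sqrt{1-g^2}\bigr)f_\theta\,\phi\,dx\right|
\le\int_\eta^\theta\frac{\eta^2}{t^2}\,\bigl|\phi(\theta-t)-\phi(\theta+t)\bigr|\,dt
=O(\eta^2L)=O(\varepsilon^2).
$$
Also $\sqrt{1-\varepsilon^2}=1+O(\varepsilon^2)$. The first coordinates therefore contribute $1-2p_0+O(\varepsilon^2)$ and $J_0+O(\varepsilon^2)$ to the two products in (4).

**Step 2: The second coordinates lower the cost.** By (3), $\mathbb E[f_{\ln2}(Y)]=0$ and $\mathbb E[Vf_{\ln2}(Y)]=-\ln2$. Moreover,
$$
\mathbb E[Ug(X)]\ge ke^{-2\theta}\int_0^{2\theta}g\,dx=2ke^{-2\theta}\eta L=2ke^{-2\theta}\varepsilon\sqrt L.
$$
With $\gamma=2ke^{-2\theta}\ln2>0$, the splitting probability and cost of $(\mathbf a,\mathbf b)$ thus satisfy
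$$
p_1=p_0+O(\varepsilon^2),\qquad J_1\le J_0+O(\varepsilon^2)-\gamma\,\varepsilon^2\sqrt L.
$$

**Step 3: The splitting probability is restored.** If $p_1>p_0$, mix in "always bunch" with weight $(p_1-p_0)/p_1$. If $p_1<p_0$, mix in "always split" with weight $(p_0-p_1)/(1-p_1)$. The splitting probability is now exactly $p_0$.

The weight is $O(\varepsilon^2)$ because $0<p_0<1$, and every cost has absolute value at most $(1+k)^2$. The final cost is therefore at most
$$
J_0+\varepsilon^2\bigl(O(1)-\gamma\sqrt L\bigr),
$$
which is less than $J_0$ for small $\eta$. $\square$

## Appendix D: An Explicit Gap

*Proof of Theorem 2.* Here $c=2$ and $k=1/8$. By (1) and (2), differences in $W_q$ at fixed $p$ equal differences in $J$. We show that at $p=0.2$ every classical strategy has $J\ge0.03$, while one quantum strategy has $J<-0.044$.

**Step 1: Classical bound.** Let $D(\theta)=\mathbb E|X-\theta|$. This equals $\theta-1+2e^{-\theta}$ for $\theta\ge0$ and $1-\theta$ for $\theta\le0$. For rules $a,b$, put $s=\mathbb E[b]$, $t=\mathbb E[Yb]$ and $v=t+s/8$. Then
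$$
2(1-2p)-J=\mathbb E[a(X)(2s-vU)]\le N(s,t):=\mathbb E|2s-vU|.
$$
The function $N$ is even and convex. For $v\ne0$ it equals $|v|\,D(2s/v-1/8)$.

We have $|s|\le1$ and $|\theta s-t|\le D(\theta)$ for every $\theta$. Taking $\theta=0,1.6,2,4$ confines $(s,t)$ to the polygon
$$
|s|\le1,\quad |t|\le1,\quad |1.6s-t|\le1.004,\quad |2s-t|\le1.271,\quad |4s-t|\le3.04.
$$
Its vertices are the following five points and their negatives.

| $(s,t)$ | $N(s,t)$, rounded up |
|---|---|
| $(1,\ 1)$ | $1.1653$ |
| $(1,\ 0.96)$ | $1.1687$ |
| $(0.8845,\ 0.498)$ | $1.1598$ |
| $(0.6675,\ 0.064)$ | $1.1692$ |
| $(0.0025,\ -1)$ | $1.1297$ |

By convexity, every pair of rules satisfies $J\ge2(1-2p)-1.17$. This inequality is affine in $(p,J)$, so it holds for mixtures too. At $p=0.2$ it reads $J\ge0.03$.

**Step 2: Quantum strategy.** Let $h(x)=\min\{\max\{x-3/4,0\},2\}$. Give $\mathbf a(x)$ the polar angle $h(x)+\varphi$ and $\mathbf b(y)$ the polar angle $-h(y)$. Then
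$$
1-2p=\operatorname{Re}(e^{i\varphi}F^2),\qquad J=\operatorname{Re}(e^{i\varphi}G^2),
$$
where $F=\mathbb E[e^{ih(X)}]$ and $G=\mathbb E[Ue^{ih(X)}]$. With $z=(1+i)/2$, integration by parts gives
$$
\begin{aligned}
F&=1+iz\bigl(e^{-3/4}-e^{-11/4+2i}\bigr)\approx0.779580+0.278550\,i,\\
G&=\tfrac98+iz\Bigl(\bigl(\tfrac{15}8+z\bigr)e^{-3/4}-\bigl(\tfrac{31}8+z\bigr)e^{-11/4+2i}\Bigr)\approx0.493753+0.636078\,i.
\end{aligned}
$$
It follows that
$$
r:=\sqrt{|F|^4-0.36}>0.3311,\qquad \operatorname{Re}\bigl(G^2/F^2\bigr)<0.3994,\qquad \operatorname{Im}\bigl(G^2/F^2\bigr)>0.8576.
$$
Choose $\varphi$ so that $e^{i\varphi}F^2=0.6+ir$. Then $p=0.2$ exactly, and
$$
J=\operatorname{Re}\bigl((0.6+ir)\,G^2/F^2\bigr)<0.6\cdot0.3994-0.3311\cdot0.8576<-0.044.\qquad\square
$$
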